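# Error-Correcting Attractors of Bistable Gradient Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the attractors of the bistable gradient network (BGN) that are able to correct errors. The network has $N$ double-well nodes and stores $p=o(N/\log N)$ random patterns by the Hebb rule, with fixed coupling strength $\gamma$. An attractor counts as error-correcting if the field on every node is strong enough to make that node monostable. Requiring instead a basin that contains a ball of radius $\rho\sqrt N$, with $\rho$ small and fixed, leads to the same formulas. For $1/3<\gamma<\gamma_3\approx0.612$, with probability tending to one, the stored patterns and their mirror images are the only error-correcting attractors. More generally, we find explicit thresholds $\gamma_1<\gamma_3<\gamma_5<\cdots$ such that the number is $2^n\binom pn+O(p^{n-1})$ for $\gamma_n<\gamma<\gamma_{n+2}$. The count is thus polynomial in $p$, whereas the Hopfield network has exponentially many such states. An approximate form of the classification holds when $p/N$ is a small constant. Spurious attractors that do not correct errors are not excluded.

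## I. INTRODUCTION

An associative memory should restore the patterns that were stored in it and, ideally, nothing else. The Hopfield network (HN) [1] is far from this ideal. When the number $p$ of patterns is fixed and the network is large, the majority vote of any odd number of patterns, taken with any signs, is stable and corrects errors just as a true memory does. There are about $3^p/2$ of these mixture states [2].

In this paper we consider the bistable gradient network, or BGN [3,4]. Its $N$ real variables evolve according to

$$\frac{dx_i}{dt}=-\frac{\partial H}{\partial x_i}=x_i-x_i^3+h_i,\qquad h_i=\gamma\sum_j w_{ij}x_j,\tag{1}$$

where

$$H=\sum_iV(x_i)-\frac\gamma2\sum_{i,j}w_{ij}x_ix_j,\qquad V(x)=\frac{x^4}4-\frac{x^2}2 .\tag{2}$$

The couplings are given by the Hebb rule

$$w_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu-\alpha\,\delta_{ij},\qquad \alpha=\frac pN,\tag{3}$$

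with independent, equiprobable $\xi_i^\mu=\pm1$. A node in a constant field has two stable states if $|h_i|<h_c=2\sqrt3/9$. If $|h_i|>h_c$ it has only one, and its amplitude there exceeds $x_c=2/\sqrt3$.

Stability and error correction are therefore different properties in the BGN. McGraw and Menzinger [4] showed at low loading that retrieval states are stable for every $\gamma$, but correct sign errors only for $\gamma>1/3$. They observed that the symmetric mixture of three patterns begins to correct all single errors once its weakest field passes $h_c$. They also found a large family of "uncondensed" attractors whose fields are too weak to correct errors. Their sequel [5] describes how crosstalk can make individual nodes of a memory state bistable. It is natural to ask which of all the attractors of the BGN correct errors, and how many of them there are.

Related work has mostly constructed or tested particular families of states. For the HN there are rigorous results on the stability and basins of memories [6–8] and on the existence of mixtures [7,9]. Symmetric mixtures can be destabilized by thermal noise [2] or by the use of threshold-linear units [10]. For double-well nodes with random, non-Hebbian couplings, the number of stable states has been estimated perturbatively [11]. Our question requires control of *every* attractor, including asymmetric mixtures and glassy states that overlap weakly with many patterns. We know of no earlier result of this kind for the BGN.

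We find a window of couplings in which the BGN has no spurious error-correcting attractors. Above it, the number of patterns that such an attractor can mix rises in steps of two, at thresholds that we determine exactly. Section II states the results, and Sec. III solves the problem at $N=\infty$. Sections IV and V carry the solution over to networks with a growing number of patterns.

## II. ERROR-CORRECTING ATTRACTORS AND THEIR NUMBER

### A. Two notions of error correction

By an attractor we mean a local minimum of $H$. The norm $|\cdot|$ is Euclidean.

An attractor is *locked* if $|h_i|>h_c$ for every $i$, or equivalently if every $|x_i|>x_c$. Since $w_{ii}=0$, this means that any one node, displaced arbitrarily while the others are held fixed, returns to its place. It is the criterion for stability against sign flips used in [4].

An attractor is *$\rho$-robust* if every solution of (1) that starts within distance $\rho\sqrt N$ of it converges to it. If its amplitudes are bounded, such an attractor corrects a fixed fraction of arbitrarily placed sign errors under the full dynamics.

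For higher loading we also need an approximate notion. An attractor is *$\varepsilon$-locked* if at most $\varepsilon N$ nodes have $|x_i|<x_c-\varepsilon$.

### B. Thresholds and the number of attractors

For $|h|\ge h_c$, let $X(h)$ be the root of $x^3-x=h$ that has the sign of $h$. We fill the gap $|h|\le h_c$ continuously by setting $X(h)=3h$. Let $S_n$ be a sum of $n$ independent random signs, and for odd $n$ define

$$\gamma_n=\frac{n\,h_c}{\mathbb E\,[S_nX(h_cS_n)]}.\tag{4}$$

This sequence increases to infinity (Sec. III B). The formula $X(jh_c)=x_c\cosh(\tfrac13\operatorname{arccosh}j)$, valid for $j\ge1$, gives

| $n$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| $\gamma_n$ | 1/3 | 0.6123 | 0.7798 | 0.9062 | 1.0101 |

**Theorem 1.** *Fix $\gamma>0$, different from all $\gamma_n$, and let $p=o(N/\log N)$. There is $\rho_0(\gamma)>0$ such that, for each fixed $0<\rho\le\rho_0$, the following holds with probability tending to one. The number of locked attractors and the number of $\rho$-robust attractors are each given by*

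$$\begin{cases}0,&\gamma<1/3,\\ 2p,&1/3<\gamma<\gamma_3,\\ 2p+8\binom p3,&\gamma_3<\gamma<\gamma_5,\\ 2^n\binom pn+O(p^{n-1}),&\gamma_n<\gamma<\gamma_{n+2},\end{cases}\tag{5}$$

*where the implied constant depends only on $n$. Moreover, for every odd $k$ with $\gamma_k<\gamma$, each majority vote $\operatorname{sign}(\pm\xi^{\mu_1}\pm\cdots\pm\xi^{\mu_k})$ of distinct patterns is the sign vector of an attractor that is both locked and $\rho$-robust.*

In the window $1/3<\gamma<\gamma_3$, the error-correcting attractors are thus exactly the memories and their mirror states, retrieved without a single wrong sign.

To state the second result, write $\xi_i=(\xi_i^1,\dots,\xi_i^p)$, and for $u\in\mathbb R^p$ define the state $x^u$ by $x_i^u=X(u\cdot\xi_i)$. Section III defines a set $\mathcal U$ of self-consistent vectors $u$, whose size is given by (5). For $\gamma_n<\gamma<\gamma_{n+2}$, each of them has at most $n$ nonzero components. For $n=1$, the corresponding states are $\pm\sqrt{1+\gamma}\,\xi^\mu$.

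**Theorem 2.** *Fix $\gamma>0$, different from all $\gamma_n$, and $\delta>0$. For every sufficiently small $\varepsilon>0$ there is $\alpha_0>0$ such that, if $p\le\alpha_0N$, the following hold with probability tending to one.*

*(a) Every $\varepsilon$-locked attractor lies within $\delta\sqrt N$ of some $x^u$ with $u\in\mathcal U$. For $\gamma<1/3$ there is no such attractor.*

*(b) For every symmetric mixture $u\in\mathcal U$ (Sec. III B), including the retrieval states, an $\varepsilon$-locked attractor lies within $\delta\sqrt N$ of $x^u$.*

## III. MIXTURE STATES IN THE THERMODYNAMIC LIMIT

### A. Self-consistency conditions

The function $X$ is odd, 3-Lipschitz, and concave on $[0,\infty)$. Define the susceptibility $\chi(h)=1/(3X(h)^2-1)$ for $|h|\ge h_c$, and set $\chi=1/3$ in the gap. Then $\chi$ is continuous, and equals $X'$ outside the gap. For $h\ge h_c$ and $x=X(h)$, direct calculation gives

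$$\chi''(h)=\frac{6(15x^2+1)}{(3x^2-1)^5}>0,\qquad h\chi(h)=\frac{x^3-x}{3x^2-1}<\frac{X(h)}3 .\tag{6}$$

Let $\xi$ be a sequence of independent random signs. We call a square-summable vector $u$ a *solution* if, for all $v$,

$$|u\cdot\xi|\ge h_c\quad\text{almost surely},\tag{7a}$$

$$u\cdot v=\gamma\,\mathbb E\,[(v\cdot\xi)X(u\cdot\xi)],\tag{7b}$$

$$\gamma\,\mathbb E\,[(v\cdot\xi)^2\chi(u\cdot\xi)]\le|v|^2.\tag{7c}$$

Here $u$ stands for $\gamma$ times the vector of overlaps. The three conditions express locking, equilibrium and stability. They are preserved by permuting components, reversing their signs, and appending or deleting zero components. We write $\mathcal U$ for the set of solutions in $\mathbb R^p$.

**Lemma 1.** *Two solutions $u,u'$ whose fields $u\cdot\xi$ and $u'\cdot\xi$ almost surely have the same sign are equal. This remains true if (7) is taken with respect to any law of $\xi$ on $\{\pm1\}^p$.*

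*Proof.* Put $v=u-u'$, $h=u\cdot\xi$ and $h'=u'\cdot\xi$. By (7b), the convexity of $\chi$ between $h$ and $h'$, and (7c),

$$|v|^2=\gamma\,\mathbb E[(h-h')(X(h)-X(h'))]\le\frac\gamma2\,\mathbb E[(h-h')^2(\chi(h)+\chi(h'))]\le|v|^2 .$$

The first inequality is strict unless $h=h'$ almost surely. Hence $h=h'$, and the first equality gives $v=0$. ∎

It follows that reversing a nonzero component of a solution must change the sign of the field with positive probability. The reversal moves the field by $2|u_\mu|$, and it has to cross a gap of width $2h_c$. Therefore

$$u_\mu\ne0\quad\Longrightarrow\quad|u_\mu|\ge h_c .\tag{8}$$

In particular every solution has finite support. No solution has exactly two nonzero components, since by (7a) the larger one would determine the sign of the field. Lemma 1 also shows that a given support of size $k$ carries at most $2^{2^k}$ solutions.

Consider the quadratic form on the left of (7c), restricted to a support of size $k$. Its trace is $k\gamma\,\mathbb E\chi(u\cdot\xi)$ and its eigenvalues are at most 1. By (6) and (7b), its value at $v=u$ is less than $|u|^2/3$. Hence

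$$\gamma\,\mathbb E\,\chi(u\cdot\xi)<1.\tag{9}$$

This number is the eigenvalue of the form in every direction outside the support. A solution is thus strictly stable against the patterns that it does not contain.

### B. Symmetric mixtures

We first check the properties of the thresholds. Equation (4) can be written as $1/\gamma_n=\mathbb E\,Q(S_{n-1})$, where

$$Q(j)=\frac{X((j+1)h_c)-X((j-1)h_c)}{2h_c}.$$

On the even integers, $Q$ is symmetric and decreases strictly to zero with $|j|$. For even $m$ and even $j\ge0$,

$$\mathbb P(|S_m|\le j)-\mathbb P(|S_{m+2}|\le j)=\tfrac12\left[\mathbb P(S_m=j)-\mathbb P(S_m=j+2)\right]\ge0,$$

with strict inequality at $j=0$. So $\gamma_n$ is strictly increasing. Since $X(h)\sim h^{1/3}$, the central limit theorem gives

$$\gamma_n\sim\frac{\sqrt\pi}{3\,\Gamma(7/6)}\,n^{1/3}.\tag{10}$$

A *symmetric mixture* is a solution with an odd number $k$ of nonzero components, all of the same modulus $t$. The case $k=1$ is a retrieval state.

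**Lemma 2.** *If $k$ is odd and $\gamma>\gamma_k$, there is exactly one symmetric mixture for each choice of $k$ patterns and $k$ signs. It has $t>h_c$, and the eigenvalues of the form in (7c) are strictly less than 1.*

*Proof.* Take all signs positive. Condition (7a) means $t\ge h_c$, and (7b) reads

$$\frac1\gamma=\frac{\mathbb E[S_kX(tS_k)]}{kt}.$$

For $t\ge h_c$ the right side decreases strictly from $1/\gamma_k$ to 0. There is therefore a unique root, and it exceeds $h_c$.

By symmetry, $u$ is an eigenvector of the form, and its eigenvalue is less than $1/3$. For $k\ge3$, the remaining eigenvalue on the support belongs to $e_1-e_2$ and equals $\gamma\,\mathbb E\chi(tS_{k-2})$. On the other hand, (7b) with $v=e_1+e_2$ gives

$$\frac1\gamma=\mathbb E\,\frac{X(t(S_{k-2}+2))-X(t(S_{k-2}-2))}{4t}.$$

We compare this quotient with $\chi(tj)$ for each value $j$ of $S_{k-2}$. If $|j|\ge3$, it is the average of the strictly convex function $\chi$ over an interval centered at $tj$, so it is the larger of the two. If $|j|=1$, it equals $(X(3t)+X(t))/4t$, which exceeds $X(t)/2t>\chi(t)$ by (6).

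This eigenvalue is therefore also less than 1. The trace argument leading to (9) then covers the directions outside the support. ∎

### C. How many patterns can be mixed

We now show that no asymmetric state can mix more patterns than the symmetric ones. The key is the following inequality. It generalizes the fact that majority maximizes the sum of the linear Fourier coefficients of a Boolean function [12]. Its proof, by comparison of opposite layers of the cube, is in the spirit of Erdős's treatment of the Littlewood–Offord problem [13].

**Lemma 3.** *Let $u_1,\dots,u_r\ge0$ have mean $\bar u$, and let $S_r=\xi^1+\dots+\xi^r$. Then*

$$\mathbb E[S_rX(u\cdot\xi)]\le\mathbb E[S_rX(\bar uS_r)].$$

*Proof.* Since $X'$ is even and nonincreasing in $|h|$, we have $X(a)-X(b)\le2X((a-b)/2)$ for $a\ge b$.

Fix a positive value $j$ of $S_r$. Choose a uniformly random set $P$ of $j$ indices, and assign $+1$ to a random half of the other indices and $-1$ to the rest. Complete this assignment to $\xi_+$ by putting $+1$ on $P$, and to $\xi_-$ by putting $-1$ on $P$. Then $\xi_\pm$ is uniform on the layer $S_r=\pm j$. Oddness and Jensen's inequality give

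$$2\,\mathbb E[X(u\cdot\xi)\mid S_r=j]=\mathbb E[X(u\cdot\xi_+)-X(u\cdot\xi_-)]\le2\,\mathbb E\,X\Big(\sum_{\mu\in P}u_\mu\Big)\le2X(j\bar u).$$

Multiply by $j\,\mathbb P(S_r=j)$ and sum over $j>0$. ∎

**Proposition 4.** *There is no solution for $\gamma<1/3$. If $\gamma_n<\gamma<\gamma_{n+2}$, every solution has at most $n$ nonzero components, and those with exactly $n$ are symmetric mixtures. Consequently $|\mathcal U|$ is given by (5).*

*Proof.* Let the nonzero components be $u_1,\dots,u_k$, which we may take positive. By (7a), $k\ge1$. We claim that

$$r\ \text{odd},\quad r\ge k,\quad\sum_\mu u_\mu\ge rh_c\quad\Longrightarrow\quad\gamma\ge\gamma_r.\tag{11}$$

Indeed, pad $u$ with zeros to length $r$, so that $\bar u\ge h_c$. Condition (7b) with $v=(1,\dots,1)$, Lemma 3 and the concavity of $X$ give

$$r\bar u=\gamma\,\mathbb E[S_rX(u\cdot\xi)]\le\gamma\,\mathbb E[S_rX(\bar uS_r)]\le\gamma\,\frac{\bar u}{h_c}\,\mathbb E[S_rX(h_cS_r)]=\frac{\gamma}{\gamma_r}\,r\bar u .$$

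If $k$ is odd, (8) lets us apply (11) with $r=k$. If $k$ is even, split the components into two groups of $k/2$. The lighter group weighs at least $kh_c/2$, and by (7a) the heavier one weighs at least $h_c$ more. So (11) applies with $r=k+1$. Hence $\gamma\ge1/3$ in all cases, and $\gamma<\gamma_{n+2}$ forces $k\le n$.

Now let $k=n$, and suppose that the sign of $u\cdot\xi$ is not always that of $S_n$. Then some $\xi$ has $S_n>0$ and $u\cdot\xi\le-h_c$. Its positive entries carry weight at least $(n+1)h_c/2$, and its negative entries carry at least $h_c$ more. Thus (11) applies with $r=n+2$, a contradiction.

The sign of the field is therefore the majority vote. It is unchanged by permuting $u_1,\dots,u_n$, so Lemma 1 shows that these components are equal.

There are $2^n\binom pn$ solutions with $n$ components, by Lemma 2, and $O(p^{n-1})$ with fewer. The exact values for $n=1,3$ follow because supports of size one carry only retrieval states and supports of size two carry nothing. ∎

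Up to permutations and signs, $\mathcal U$ is drawn from a finite list that depends only on $\gamma$. The constants below can therefore be chosen uniformly in $u\in\mathcal U$.

## IV. ATTRACTORS AT FINITE LOADING

### A. Typical patterns

Let $\Xi$ be the $N\times p$ matrix with rows $\xi_i$. Dividing $x$ by $\sqrt{1-\gamma\alpha}$, and rescaling energy and time, removes the diagonal term of (3):

$$H=\sum_iV(x_i)-\tfrac12x^TBx,\qquad B=\frac gN\,\Xi\Xi^T,\qquad g=\frac\gamma{1-\gamma\alpha}.$$

We use these variables from now on. The rescaling increases amplitudes by a factor $1+O(\alpha)$, so it preserves locking and $\varepsilon$-locking. The attractors that we construct will have a fixed margin above $x_c$ on the relevant nodes, which survives the return to the original variables.

To measure how typical the patterns are, let

$$\Delta=\Big\|\frac1N\Xi^T\Xi-I\Big\|+\sup_A\Big|\frac{\#\{i:\xi_i\in A\}}N-\mathbb P(\xi\in A)\Big|,$$

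where $A$ runs over intersections of two half-spaces of $\mathbb R^p$. We use two standard facts [14, Secs. 4.6 and 8.3].

- For $p\le N$ and $0\le s\le\sqrt N$, the first term is at most $C(\sqrt p+s)/\sqrt N$ with probability at least $1-2e^{-s^2}$.
- The sets $A$ have Vapnik–Chervonenkis dimension $O(p)$, so the second term has mean at most $C\sqrt{p/N}$.

The second term also concentrates, by the bounded differences inequality. Hence, with probability tending to one,

$$\Delta\le C\sqrt\alpha+o(1).\tag{12}$$

The rest of this section is deterministic, and $o(1)$ refers to the limit $\Delta+\alpha\to0$. In this limit, for every continuous $f$ of at most quadratic growth,

$$\frac1N\sum_if(a\cdot\xi_i,b\cdot\xi_i)=\mathbb E f(a\cdot\xi,b\cdot\xi)+o(1),\tag{13}$$

uniformly for bounded $a$ and $b$. To see this, note that the true laws of $(a\cdot\xi,b\cdot\xi)$ have bounded fourth moments. Along subsequences they therefore converge weakly, together with their second moments. By the definition of $\Delta$, the empirical laws have the same limits in the same sense.

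Applying (13) to $(s^2-\theta^{-1/2})_+$ shows that small sets of nodes carry little weight:

$$\frac1N\sum_{i\in I}(v\cdot\xi_i)^2\le C\sqrt\theta+o(1)\qquad(|I|\le\theta N,\ |v|=1).\tag{14}$$

For a set $\Lambda$ of patterns, let $\Xi_\Lambda$ consist of the corresponding columns, and put $B_\Lambda=(g/N)\Xi_\Lambda\Xi_\Lambda^T$. For a positive diagonal matrix $R$,

$$\big\|R^{-1/2}B_\Lambda R^{-1/2}\big\|=\max_{v\in\mathbb R^\Lambda,\ |v|=1}\ \frac gN\sum_i\frac{(v\cdot\xi_i)^2}{R_i}.\tag{15}$$

We will also use $|B_\Lambda e_i|^2\le\|B_\Lambda\|(B_\Lambda)_{ii}=O(\alpha)$.

### B. Attractors with few bistable nodes

We now prove Theorem 2(a). At any equilibrium,

$$V'(x_i)=u\cdot\xi_i,\qquad u=\frac gN\,\Xi^Tx.$$

Multiplying by $x_i$ and summing gives $\sum x_i^4\le(1+\|B\|)\sum x_i^2$. With the Cauchy–Schwarz inequality, this yields

$$\sum_ix_i^4\le CN,\qquad|u|\le C.\tag{16}$$

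At an attractor the Hessian $\operatorname{diag}V''(x_i)-B$ is positive semidefinite. Thus $V''(x_i)\ge B_{ii}>0$, and (15) gives

$$\frac gN\sum_i\frac{(v\cdot\xi_i)^2}{V''(x_i)}\le|v|^2\quad\text{for all }v.\tag{17}$$

Take any sequence of $\varepsilon$-locked attractors with $\varepsilon+\Delta+\alpha\to0$. For all but $o(N)$ nodes,

$$|u\cdot\xi_i|\ge h_c-o(1),\qquad x_i=X(u\cdot\xi_i)+o(1),\qquad 1/V''(x_i)=\chi(u\cdot\xi_i)+o(1).$$

On the remaining nodes, both $x_i$ and $X(u\cdot\xi_i)$ are bounded by $x_c$. So $|x-x^u|=o(\sqrt N)$. By (13), (14) and (17), conditions (7b) and (7c) hold up to $o(1)$ for unit vectors $v$. Also, $\mathbb P(|u\cdot\xi|<h_c-\eta)\to0$ for each $\eta>0$.

Arrange the components of $u$ in decreasing order of modulus. Pass to a subsequence on which $u_\mu\to u_\mu^*$ for each $\mu$ and $|u|^2\to|u^*|^2+\sigma^2$. By Lindeberg's theorem, $u\cdot\xi$ converges in law to $u^*\cdot\xi+\sigma Z$, where $Z$ is an independent standard Gaussian.

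This limit gives no mass to $(-h_c,h_c)$, which is impossible if $\sigma>0$. This is the step that excludes glassy states. Hence $u\to u^*$ in norm, and $u^*$ satisfies (7). By (8) it has finite support, so $u^*\in\mathcal U$ far enough along the subsequence. Since $X$ is Lipschitz, $|x-x^{u^*}|=o(\sqrt N)$.

Thus no sequence of counterexamples to (a) can have $\varepsilon+\Delta+\alpha\to0$. The assertion holds whenever these three quantities are small enough, and (12) completes the proof.

### C. Existence of the symmetric mixtures

The following estimate will be used several times.

**Lemma 5.** *Let $u\in\mathcal U$, and let $\Lambda$ be the set of patterns outside its support. If $u$ is a symmetric mixture, $\Lambda$ may instead be the set of all patterns. For each $c_0>0$ there are $\theta,c>0$ with the following property, once $\Delta+\alpha$ is small. If $R$ is diagonal, all $R_i\ge c_0$, and $R_i\ge(1-\theta)V''(x_i^u)$ for all but $\theta N$ nodes, then $R-B_\Lambda\succeq cI$.*

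*Proof.* By (13) and (14), the norm (15) is at most $\lambda/(1-\theta)+C\sqrt\theta/c_0+o(1)$. Here $\lambda<1$, by (9) or Lemma 2. Choose $\theta$ small. ∎

We apply this to the secant slopes of $V'$,

$$R(x,y)=x^2+xy+y^2-1\ \ge\ \max\Big\{\tfrac34y^2-1,\ \tfrac12(x^2+y^2)-1\Big\}.\tag{18}$$

The first lower bound is positive exactly when $|y|>x_c$. In addition, $R(x,y)\ge(1-C\eta)V''(x_i^u)$ when $x$ and $y$ are both within $2\eta$ of $x_i^u$.

To prove Theorem 2(b), let $u$ be a symmetric mixture. By Lemma 2, the amplitudes $|x_i^u|$ exceed $x_c$ by a fixed margin. If $d=x-x^u$ has norm at most $\rho\sqrt N$, then at most $\rho^2N/\eta^2$ nodes have $|d_i|>\eta$. Choosing first $\eta$ and then $\rho$ small, Lemma 5 with $R_i=R(x_i,x_i^u)$ gives

$$d\cdot\big(\nabla H(x)-\nabla H(x^u)\big)=d^T(R-B)d\ge c|d|^2.\tag{19}$$

By (13) and (7b),

$$\frac gN\,\Xi^Tx^u=u+o(1),\tag{20}$$

so $|\nabla H(x^u)|=o(\sqrt N)$. A minimizer of $H$ on the ball $|d|\le\rho\sqrt N$ has nonpositive radial derivative. By (19) it therefore lies within $o(\sqrt N)$ of $x^u$. It is an attractor, and all but $o(N)$ of its amplitudes exceed $x_c$ by a fixed margin. Together with (12), this proves Theorem 2.

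## V. CROSSTALK AND BASINS OF ATTRACTION

### A. Crosstalk on individual nodes

An exact count requires control of every node. We obtain it by a leave-one-out argument, a rigorous form of the cavity method [15].

**Lemma 6.** *Let $p=o(N/\log N)$. For each sufficiently small $\eta>0$ there is $\delta>0$ such that the following holds for all $u\in\mathcal U$, with probability tending to one. Let $x$ be an equilibrium with $|x-x^u|\le\delta\sqrt N$. If $x$ is locked, or if $u$ is a symmetric mixture, then $\max_i|x_i-x_i^u|\le\eta$.*

*Proof.* Let $T$ be the support of $u$ and $\Lambda$ its complement. We treat the patterns in $T$ as an external field $a\in\mathbb R^T$, and we make the remaining energy convex.

Let $V_i$ agree with $V$ on $[x_i^u-\eta,x_i^u+\eta]$, and continue it quadratically as a $C^2$ function. Put

$$H_a(z)=\sum_i\big[V_i(z_i)-(a\cdot\xi_i)z_i\big]-\tfrac12z^TB_\Lambda z .$$

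We work on the event that $\Delta$ is small. By Lemma 5, the Hessian of $H_a$ is then at least $cI$ everywhere. Let $z(a)$ be its minimizer, and define $y$ by $V_i'(y_i)=a\cdot\xi_i$. Choose $\kappa>0$ so that $|a-u|\le\kappa$ implies $|y_i-x_i^u|\le\eta/2$ for all $i$. We claim that

$$\max_i|z_i(a)-x_i^u|\le\eta\qquad\text{whenever }|a-u|\le\kappa.\tag{21}$$

The map $z(a)$ is $C\sqrt N$-Lipschitz. It is therefore enough to show $|z_i(a)-y_i|\le\eta/4$ for $a$ in a net of mesh $1/N$. The number of triples $(u,a,i)$ to be checked is then polynomial in $N$.

Fix such a triple, and put $\ell=\sqrt{p+\log N}$. The vector $y$ has bounded entries and depends only on the columns in $T$. Hoeffding's inequality, applied on a $1/2$-net of the unit sphere of $\mathbb R^\Lambda$, gives

$$|\Xi_\Lambda^Ty|\le C\ell\sqrt N .$$

The failure probability is at most $N^{-K}$, for any prescribed $K$ and a corresponding $C$. On this event $|B_\Lambda y|\le C\ell$.

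Let $z^i$ minimize $H_a$ subject to $z_i=0$. (Set $z^i=0$ if this restricted function is not uniformly convex.) The vector $z^i$ does not depend on the entries $\xi_i^\mu$ with $\mu\in\Lambda$. At the point $y-y_ie_i$, the restricted gradient has norm at most $C\ell$. Convexity then gives $|z^i-y|\le C\ell$. Therefore $v^i=(g/N)\Xi_\Lambda^Tz^i$ satisfies $|v^i|\le C\ell/\sqrt N$.

The vector $v^i$ is independent of those same entries of row $i$. So, for fixed $\tau>0$, Hoeffding's inequality gives

$$\mathbb P\big(|v^i\cdot\xi_i|>\tau,\ |v^i|\le C\ell/\sqrt N\big)\le2\exp(-c\tau^2N/\ell^2).$$

This is smaller than every negative power of $N$, because $\ell^2=o(N/\log N)$. Finally,

$$\nabla H_a(z^i+y_ie_i)=-y_iB_\Lambda e_i-(v^i\cdot\xi_i)e_i .$$

Outside the exceptional events, this vector has norm at most $\tau+O(\sqrt\alpha)$. Convexity gives $|z_i(a)-y_i|\le C(\tau+\sqrt\alpha)$. Taking $\tau$ small and using a union bound proves (21).

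Now let $x$ be as in the statement, and let $a$ be the $T$-part of $(g/N)\Xi^Tx$. Equation (20) holds for every $u\in\mathcal U$, so $|a-u|\le C\delta+o(1)\le\kappa$ for small $\delta$. By (21), both $x$ and $z(a)$ solve

$$V'(z_i)=a\cdot\xi_i+(B_\Lambda z)_i .$$

Subtracting gives $(R-B_\Lambda)(x-z(a))=0$, with $R_i=R(x_i,z_i(a))$.

By (18), all $R_i$ exceed a positive constant independent of small $\eta$. Here we use the second lower bound if $x$ is locked, and the first if $u$ is a symmetric mixture. Also, $R_i\ge(1-C\eta)V''(x_i^u)$ for all but $\delta^2N/\eta^2$ nodes. For small $\delta$, Lemma 5 gives $x=z(a)$. ∎

### B. Large basins require locked nodes

We next show that an attractor cannot have a large basin if any of its nodes is well inside the bistable range.

**Lemma 7.** *Fix $\rho,\varepsilon>0$. Once $\Delta+\alpha$ is small enough, every $\rho$-robust attractor has $|x_i|\ge x_c-\varepsilon$ for all $i$.*

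*Proof.* A robust attractor minimizes $H$ on its ball and is the only equilibrium there. In the original variables, reversing $x_i$ changes $H$ by $2x_i^2(x_i^2-1)$, and $x_i\ne0$ at an attractor. So all $|x_i|\ge1$, and this remains true after rescaling. Thus $D_i:=V''(x_i)\ge2$.

We first prove that the stability is strict. Let $\lambda$ be the maximum in (15) for $R=D$ and the set of all patterns, attained at $v$. For small fixed $\tau>0$ and either sign,

$$H(x+d)-H(x)\le\frac{N\tau^2}{2g}+\sum_i\Big[\tfrac12D_id_i^2+x_id_i^3+\tfrac14d_i^4\mp s_id_i\Big],\tag{22}$$

where $s_i=\tau\,v\cdot\xi_i$. This follows from the exact expansion of $H$ and the inequality $|\Xi^Td\mp(N\tau/g)v|^2\ge0$.

Let $G=\{i:|s_i|\le1/2\}$. Take $d_i=0$ outside $G$, and on $G$ take

$$d_i=\pm b_i+f_i,\qquad b_i=s_i/D_i,\qquad f_i=-3x_ib_i^2/D_i .$$

Then $|b_i|\le1/4$, $|f_i|\le\frac32b_i^2$ and $|d_i|\le|s_i|$. Both trial states therefore lie in the ball if $\tau$ is small. The average of the bracket in (22) over the two signs is

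$$-\frac{s_i^2}{2D_i}+\Big(\frac14-\frac{9x_i^2}{2D_i}\Big)b_i^4+x_if_i^3+\tfrac32b_i^2f_i^2+\tfrac14f_i^4\ \le\ -\frac{s_i^2}{2D_i}-b_i^4 .$$

Here we used $x_i^2/D_i\ge1/3$ and $x_if_i^3\le0$.

Put $q=N^{-1}\sum_G(v\cdot\xi_i)^2/D_i$. By the Cauchy–Schwarz inequality and (16), $N^{-1}\sum_Gb_i^4\ge c\tau^4q^2$. The left side of (22) is nonnegative, so

$$q+2c\tau^2q^2\le1/g .$$

By (13) and the bound $\mathbb E(v\cdot\xi)^6\le15$, the nodes outside $G$ contribute at most $C\tau^4+o(1)$ to $\lambda$. Hence $\lambda\le1-c'\tau^2+C\tau^4+o(1)$. Fixing $\tau$ small, we find that $\lambda$ stays bounded away from 1.

Now suppose that $|x_i|<x_c-\varepsilon$ for some $i$. Let $x'$ be obtained by moving this node to the other stable root of $V'(z)=V'(x_i)$. At that root, $V''\ge c(\varepsilon)>0$. The gradient

$$\nabla H(x')=-(x_i'-x_i)Be_i$$

has norm $O(\sqrt\alpha)$.

On a ball of small fixed radius $r$ about $x'$, the curvatures of the other nodes are at least $(1-Cr)D_j$. Node $i$ contributes only $O(\alpha/c(\varepsilon))$ to (15). So $H$ is uniformly convex on this ball, and for small $\alpha$ it has a critical point there. This is a second equilibrium at bounded distance from $x$, a contradiction. ∎

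### C. Counting the attractors

We can now prove Theorem 1. All statements below hold with probability tending to one.

*Upper bound for locked attractors.* By Theorem 2(a), every locked attractor is close to some $x^u$ with $u\in\mathcal U$. By Lemma 6 it has exactly the signs of $x^u$. By (17), its vector $(g/N)\Xi^Tx$ satisfies (7) for the empirical law of the rows $\xi_i$, with coupling $g$. This vector determines $x$. Lemma 1 therefore allows at most one locked attractor for each $u$, and there are at most $|\mathcal U|$ in all.

*Upper bound for robust attractors.* By Lemma 7, Theorem 2(a) applies to every $\rho$-robust attractor. Take $\delta<\rho/2$. Two of them close to the same $x^u$ would lie in each other's basins, so again there are at most $|\mathcal U|$.

*Lower bound.* Let $u$ be a symmetric mixture, and let $x^*$ be the attractor constructed in Sec. IV C. By Lemma 6, every $x_i^*$ is within $\eta$ of $x_i^u$. Thus $x^*$ is locked with a fixed margin, and its signs are the corresponding majority vote.

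The argument for (19) now applies with $x^*$ in place of $x^u$. For some $\rho_0(\gamma)>0$, every trajectory in the ball $|x-x^*|\le2\rho_0\sqrt N$ satisfies

$$\frac d{dt}|x-x^*|^2\le-2c\,|x-x^*|^2.$$

So $x^*$ is $\rho_0$-robust in the original variables as well. By (20), different mixtures give different attractors.

Both counts therefore lie between the number of symmetric mixtures and $|\mathcal U|$. By Lemma 2 and Proposition 4, these two numbers are both given by (5). ∎

## VI. CONCLUSIONS

We have classified the error-correcting attractors of the BGN with $p=o(N/\log N)$ random patterns. There are none below $\gamma=1/3$. Between $1/3$ and $\gamma_3\approx0.612$ they are exactly the memories and their mirror states. At larger fixed couplings, away from the thresholds, their number is polynomial in $p$. The degree is 7 at $\gamma=1$, and by (10) it grows like $3.87\,\gamma^3$. The exponentially many mixture states of the HN thus acquire the ability to correct errors only gradually, one order at a time.

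McGraw and Menzinger [4] suggested reading the output amplitudes as a sign that recognition has occurred. In the window, Theorem 1 makes this an exact test: an attractor with all amplitudes above $2/\sqrt3$ is a stored pattern or its mirror image. Theorem 2 gives an approximate version at small finite loading. It also indicates that asymmetric mixtures like those seen in [4] at $\gamma=0.5$ must, in large networks, contain a finite fraction of bistable nodes.

These results do not say that a typical input reaches a memory, since attractors with bistable nodes remain and can trap the dynamics. We have not treated the threshold values $\gamma=\gamma_n$, determined the lower-order terms in (5) for $n\ge5$, or estimated $\alpha_0$ and $\rho_0$. It would be interesting to know how the window narrows as the loading increases.
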